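\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Consistency of the Reduced PC-Algorithm: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Sondhi and Shojaie that the reduced PC-Algorithm recovers the skeleton of a high-dimensional linear structural equation model while conditioning on boundedly many variables. We give a short, self-contained proof under each of their two alternative assumptions. Under directed walk-summability, the required decay of partial correlations follows from the Schwarz lemma applied to one determinant. Under bounded long path weight, it follows from a truncated geometric series and Wright's path recursion. The original proof also uses a condition that its statement omits: the path length cutoff must be at least of the order of the logarithm of the inverse signal strength. We state this condition and show that the theorem is false without it.
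\end{abstract}

\section{Introduction}

Constraint-based methods learn a directed acyclic graph, or DAG, by searching for sets of variables that make two nodes conditionally independent. The best known is the PC-Algorithm \cite{sgs}, whose consistency in high dimensions was established by Kalisch and B\"uhlmann \cite{kb}. Its conditioning sets can be as large as the maximum degree, which is costly in networks with hubs.

For undirected models, Anandkumar et al.\ \cite{athw} showed that it can suffice to intercept the short paths between two nodes. Sondhi and Shojaie \cite{ss} carried this idea over to DAGs with the \emph{reduced PC-Algorithm} (rPC). Their main theorem asserts consistency when either the long d-connecting paths have small total weight, or the coefficient matrix has spectral norm less than one. Chen, Drton and Shojaie \cite{cds} later treated latent variables, with a different algorithm and a different notion of separator. We know of no other proof of the original theorem.

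The difficulty is to show that a partial correlation is small once the short paths are blocked. Under the norm condition, the argument in \cite{ss} compares the inverse of the covariance matrix with that of a truncation, using a Schur complement and two applications of the Woodbury identity. Under the path condition, it equates a partial covariance with a sum of coefficient products over d-connecting paths. That identity does not hold in general. For $i\to s\leftarrow j$ with coefficients $a,b$ and unit error variances, the partial covariance given $s$ is $-ab/(1+a^2+b^2)$, not $ab$.

Here we replace the first argument by a two-paragraph proof, and supply an elementary inequality in place of the identity. The sampling error is handled by a Lipschitz estimate. Beyond linear algebra and the maximum modulus principle, we use only the global Markov property and textbook tail bounds.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:ideas} explains the two ideas and their origins. Section~\ref{sec:asymp} states the theorem and compares it with the printed version. After a short discussion in Section~\ref{sec:disc}, Appendix~A gives the entire proof. Appendix~B contains counterexamples, which the proof does not use.

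\section{Preliminaries}\label{sec:prelim}

This section recalls the model, the standard facts we cite, and the algorithm.

\subsection{Background}

Let $G$ be a DAG on $V=\{1,\dots,p\}$, and write $pa(v)$ for the parents of $v$. A linear structural equation model (SEM) on $G$ is
\begin{equation}\label{sem}
X_v=\sum_{u\in pa(v)}A_{vu}X_u+\epsilon_v ,
\end{equation}
with independent centred errors. Set $A_{vu}=0$ for $u\notin pa(v)$, and let $D$ be the diagonal matrix of error variances. Then $A$ is nilpotent, and $X$ has covariance matrix
\begin{equation}\label{cov}
\Sigma=(I-A)^{-1}D(I-A)^{-T}.
\end{equation}
For $i,j\notin S$, the partial covariance $\Sigma(i,j\mid S)$ and partial correlation $\rho(i,j\mid S)$ are the covariance and correlation of the residuals of $X_i$ and $X_j$ after linear regression on $X_S$. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order.

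A \emph{path} is a sequence of distinct nodes in which consecutive nodes are adjacent. Its \emph{length} is its number of edges, and its \emph{weight} is the product of the absolute values of their coefficients. A single node is a path of weight one. An interior node is a \emph{collider} if both of its edges on the path point into it.

\begin{definition}
A path with endpoints outside $S$ is d-connecting given $S$ if no non-collider lies in $S$, and every collider lies in $S$ or has a descendant in $S$. Otherwise $S$ blocks it. The total weight of the d-connecting paths from $u$ to $v$ is denoted $W_S(u,v)$.
\end{definition}

\begin{definition}
A set $S\subset V\setminus\{i,j\}$ d-separates $i$ and $j$ if it blocks all paths between them. For a positive integer $\gamma$, it is a $\gamma$-local d-separator if it blocks those of length at most $\gamma$.
\end{definition}

We use the following standard results, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $c_0,C_0>0$ are absolute constants.
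\begin{itemize}
\item[(F1)] If $S$ d-separates $i$ and $j$ in a DAG, then $\Sigma(i,j\mid S)=0$ in every linear SEM on that DAG with positive error variances. This is the global Markov property \cite[Theorem~3.27]{lauritzen}, applied to the Gaussian model with the same $A$ and $D$.
\item[(F2)] If the $\epsilon_u$ are independent and centred with $\|\epsilon_u\|_{\psi_2}\le\tau$, then $\|\sum_u a_u\epsilon_u\|_{\psi_2}\le C_0\tau\|a\|_2$ \cite[Section~2.6]{vershynin}.
\item[(F3)] If $\|Y\|_{\psi_2},\|Y'\|_{\psi_2}\le b$, the average of $n$ independent copies of $YY'$ differs from its mean by more than $s$ with probability at most $2\exp\{-c_0n\min(s^2/b^4,s/b^2)\}$. This is Bernstein's inequality \cite[Sections~2.7--2.8]{vershynin}.
\end{itemize}

\subsection{The Reduced PC-Algorithm}

Given $n$ independent observations, let $\hat\Sigma=n^{-1}\sum_{k}X^{(k)}X^{(k)T}$, and let $\hat\rho$ denote partial correlations computed from $\hat\Sigma$. The full version of the algorithm, rPC-full, has a threshold $\alpha$ and a size limit $\eta$. It begins with the complete graph and tries all conditioning sets in order of size. Its output therefore joins $i$ and $j$ exactly when
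\begin{equation}\label{rule}
|\hat\rho(i,j\mid S)|>\alpha\quad\text{for all } S\subset V\setminus\{i,j\}\text{ with }|S|\le\eta .
\end{equation}
This is the rule analysed in Appendix~A of \cite{ss}.

\section{Bounding Partial Correlations}\label{sec:ideas}

The proof rests on two observations, one for each of the alternative assumptions.

The first is that conditioning on $S$ splits the graph into two easy parts. Among the ancestors of $S$ no collider can block a path, so the orientation of the edges hardly matters. There we approximate an inverse matrix by a polynomial, as Demko, Moss and Smith \cite{dms} did for band matrices, and pass from walks to paths by the familiar device of erasing loops. Jones and West \cite{jw} give a related exact expansion for undirected models. Outside $S$ and its ancestors, the residuals still obey the structural equations, and Wright's recursion \cite{wright} extends the bound one node at a time. For special classes of graphs, exact factorizations of partial covariances were obtained by Pe\~na \cite{pena}.

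The second observation concerns the numerator of a partial covariance, which is a minor of $\Sigma$ and hence a polynomial in the coefficients. Such minors have been studied in depth by Sullivant, Talaska and Draisma \cite{std,dst}, but we need none of their combinatorics. A monomial of degree at most $\gamma$ involves at most $\gamma$ edges, and in a subgraph that small a local d-separator is a true d-separator. So the minor has no terms of low degree, and the Schwarz lemma makes it small. This last step is a known route to correlation decay in statistical physics; see, for example, \cite{hms,regts}.

\section{Algorithm Analysis and Asymptotics}\label{sec:asymp}

We now list the assumptions, numbered as in \cite{ss}, and state the theorem.

\subsection{Consistency}

The model and the parameters $\lambda$ and $\gamma$ may vary with $n$ and $p$. All other constants, including implied ones, are fixed. If the graph is random, the assumptions need only hold with probability tending to one.

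The first assumption makes true edges detectable. It contains only part (i) of the path faithfulness condition of \cite{ss}, since part (ii) is not needed.

\begin{assumption}[Path faithfulness]\label{a:faith}
$X$ follows \eqref{sem} with $\|\epsilon_v\|_{\psi_2}\le\tau$ for all $v$. For adjacent $i,j$ and all $S\subset V\setminus\{i,j\}$ with $|S|\le\eta$, we have $|\rho(i,j\mid S)|>\lambda$. Here $\lambda\in(0,1)$ and $\lambda=\Omega(n^{-c})$ for some $c\in(0,1/2)$.
\end{assumption}

The next two concern the spectrum and the graph.

\begin{assumption}[Bounded spectrum]\label{a:cov}
The eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\end{assumption}

\begin{assumption}[Local separation]\label{a:sep}
Every non-adjacent pair has a $\gamma$-local d-separator of size at most $\eta$, where $\eta=O(1)$ and $\gamma=O(\log p)$.
\end{assumption}

Either of the last two, with $\beta\in(0,1)$, controls the long paths.

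\begin{assumption}[Bounded long path weight]\label{a:path}
For every non-adjacent pair, the separator $S$ in Assumption~\ref{a:sep} can be chosen so that the d-connecting paths longer than $\gamma$ have total weight $O(\beta^\gamma)$.
\end{assumption}

\begin{assumption}[Directed walk-summability]\label{a:walk}
$\|A\|\le\beta$.
\end{assumption}

The main result follows; its proof is in Appendix~A.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:faith}--\ref{a:sep} hold, together with Assumption~\ref{a:path} or Assumption~\ref{a:walk}. There are constants $\theta=\theta(\beta,M)\in(0,1)$ and $K<\infty$ such that, if $n,p\to\infty$ with $n\ge K(\log p)^{1/(1-2c)}$ and
\begin{equation}\label{gap}
\lambda\ge K\theta^\gamma ,
\end{equation}
then rPC-full with $\alpha=\lambda/2$ returns the skeleton of $G$ with probability tending to one. Under Assumption~\ref{a:walk}, $\theta$ may be any number in $(\beta,1)$.
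\end{theorem}

Condition \eqref{gap} holds automatically for large $p$ when $\gamma$ is of order $\log p$ and $n=p^{o(1)}$, because then $\theta^\gamma=p^{-\Omega(1)}$ and $\lambda=p^{-o(1)}$. This covers sample sizes of order $(\log p)^{1/(1-2c)}$.

\subsection{On the Original Statement}\label{sec:orig}

Condition \eqref{gap} does not appear in Theorem~1 of \cite{ss}. The proof there chooses $\alpha$ with $\alpha=\Omega(\beta^\gamma)$ and $\alpha=O(\lambda)$, which presupposes such a condition with $\theta=\beta$. Example~1 in Appendix~B shows that the theorem is false if it is omitted.

Both versions of the condition require $\gamma=\Omega\{\log(1/\lambda)\}$, but our constant is larger, since we do not obtain $\theta=\beta$. Under Assumption~\ref{a:walk} the difference is arbitrarily small, and Example~3 shows that the estimate $O(\beta^\gamma)$ claimed in Lemma~2 of \cite{ss} is false. Under Assumption~\ref{a:path} our $\theta$ also depends on $M$. The value $\theta=\beta$ in that case was derived from the incorrect identity noted in the Introduction, and we neither prove nor refute it.

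Three further points of wording are settled as in the original proof. First, local separators are d-separators, as in Appendix~A of \cite{ss} and in the account of that paper in \cite{cds}. With separation in the undirected skeleton the theorem fails (Example~2). Second, the set in Assumption~\ref{a:path} is a small local d-separator, as in the proof of Lemma~1 of \cite{ss}. If it were arbitrary the assumption would be empty, because the parents of the later node in a causal order block every path. Third, the constant in $n=\Omega\{(\log p)^{1/(1-2c)}\}$ is taken sufficiently large.

\section{Discussion}\label{sec:disc}

Lemmas~\ref{lem:path} and~\ref{lem:walk} below are quantitative forms of the global Markov property. They are deterministic and place no restriction on node degrees, so they may be useful for other methods that condition on small sets. The constants in Lemma~\ref{lem:path} do not even depend on $|S|$. It would be interesting to know whether $|\rho(i,j\mid S)|=O\{W_S(i,j)\}$ for bounded $|S|$ and $M$. That would give $\theta=\beta$ under Assumption~\ref{a:path}.

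\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm}}

Lemmas~\ref{lem:loop} and~\ref{lem:path} deal with Assumption~\ref{a:path}, and Lemma~\ref{lem:walk} deals independently with Assumption~\ref{a:walk}. Lemma~\ref{lem:conc} bounds the sampling error.

Recall that the covariance matrix of the residuals after regression on $X_S$ is the inverse of a principal submatrix of $\Sigma^{-1}$. Under Assumption~\ref{a:cov}, its eigenvalues, and those of its principal submatrices, therefore lie in $[1/M,M]$. In particular, so do all partial variances, including $D_{vv}=\Sigma(v,v\mid pa(v))$.

\begin{lemma}\label{lem:loop}
Give the edges of a finite undirected graph weights $w_{uv}\ge0$, with $w_{uv}=0$ for non-edges. Let $W(u,v)$ be the sum, over paths from $u$ to $v$, of the products of their edge weights. If the matrices $H_1,\dots,H_k$ satisfy $\|H_r\|\le1$ and $|(H_r)_{uv}|\le w_{uv}$ for $u\ne v$, then
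\[
|(H_1\cdots H_k)_{uv}|\le 2^kW(u,v)\quad\text{for all }u,v.
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The cases $k=0$ and $u=v$ are clear. Otherwise, expand the product as a sum over index sequences from $u$ to $v$, and group them by their last visit to $u$:
\[
(H_1\cdots H_k)_{uv}=\sum_{r=1}^k(H_1\cdots H_{r-1})_{uu}\sum_{x\ne u}(H_r)_{ux}\,(H'_{r+1}\cdots H'_k)_{xv},
\]
where a prime indicates that node $u$ is deleted. Deletion does not increase norms, so the absolute value is at most $\sum_{r=1}^k2^{k-r}\sum_{x\ne u}w_{ux}W'(x,v)\le2^kW(u,v)$.
\end{proof}

\begin{lemma}\label{lem:path}
Let Assumption~\ref{a:cov} hold, and put $q=1-M^{-2}$. For all $S$, all distinct $i,j\notin S$ and all integers $\ell\ge1$,
\[
|\rho(i,j\mid S)|\le M^2\{q^\ell+5^\ell\,W_S(i,j)\}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of nodes outside $S$ that have a descendant in $S$, and let $R=V\setminus(U\cup S)$. The set $U\cup S$ contains the parents of its members, so we can number the nodes with parents before children and $U\cup S$ first. Let $Z=(Z_v)_{v\notin S}$ be the residuals after regression on $X_S$. The errors $\epsilon_R$ are independent of $X_{U\cup S}$, hence of $Z_U$, and
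\begin{equation}\label{res}
Z_v=\sum_{x\in pa(v)\setminus S}A_{vx}Z_x+\epsilon_v\qquad(v\in R).
\end{equation}

\emph{Truncation.} Restrict $(MD)^{-1/2}(I-A)$ to the rows and columns in $U\cup S$, set the columns in $S$ to zero, and call the result $H$. By \eqref{cov} for the model on $U\cup S$, the $U\times U$ block of $H^TH$ is $\Cov(Z_U)^{-1}/M$. Its other entries vanish. Thus $\|H\|\le1$, and $Q=I-(H^TH)_{UU}$ has its eigenvalues in $[0,q]$. The matrix
\[
C=M^{-1}(I+Q+\dots+Q^{\ell-1})=\Cov(Z_U)(I-Q^\ell)
\]
therefore satisfies $(1-q^\ell)\Cov(Z_U)\preceq C\preceq\Cov(Z_U)$.

Take a random vector $Z'_U$ with covariance $C$, independent of $\epsilon_R$, and extend it to $R$ by \eqref{res}. The same linear map sends $(Z_U,\epsilon_R)$ to $Z$ and $(Z'_U,\epsilon_R)$ to $Z'$, so
\[
(1-q^\ell)\Cov(Z)\preceq\Cov(Z')\preceq\Cov(Z)\preceq MI .
\]
Corresponding entries of $\Cov(Z)$ and $\Cov(Z')$ thus differ by at most $Mq^\ell$. Since partial variances are at least $1/M$, it remains to prove
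\begin{equation}\label{claim}
|\Cov(Z'_u,Z'_v)|\le M5^\ell\,W_S(u,v)\qquad(u,v\notin S).
\end{equation}

\emph{Pairs in $U$.} Consider the graph on $U\cup S$ formed by the edges $x\to y$ with $x\in U$, weighted by $|A_{yx}|$. Every path in this graph with endpoints in $U$ is d-connecting in $G$: a node of $S$ can occur only as a collider, and all colliders lie in $U\cup S$. As $MD_{yy}\ge1$, Lemma~\ref{lem:loop} applies on this graph to products of $H$ and $H^T$. For $u,v\in U$, the binomial theorem gives
\[
|(Q^k)_{uv}|\le\sum_{m=0}^k\binom km4^m\,W_S(u,v)=5^k\,W_S(u,v).
\]
Summing over $k<\ell$ proves \eqref{claim} for these pairs.

\emph{Other pairs.} We use induction on the later node $v\in R$. If $u=v$, then \eqref{claim} follows from $\Var(Z'_v)\le M$. If $u$ precedes $v$, then \eqref{res} gives
\[
|\Cov(Z'_u,Z'_v)|=\Big|\sum_{x\in pa(v)\setminus S}A_{vx}\Cov(Z'_u,Z'_x)\Big|\le M5^\ell\sum_{x\in pa(v)\setminus S}|A_{vx}|\,W_S(u,x).
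\]
The latest node of a d-connecting path is an endpoint or a collider, and its colliders lie in $U\cup S$. Hence such a path from $u$ to $x$ avoids $v$. Since $x\notin S$, appending $x\to v$ yields a d-connecting path from $u$ to $v$. The paths so obtained are distinct, so the last sum is at most $W_S(u,v)$.
\end{proof}

We turn to the walk-summable case.

\begin{lemma}\label{lem:walk}
Let Assumptions~\ref{a:cov} and~\ref{a:walk} hold, and let $\beta<\theta<1$. If $S$ is a $\gamma$-local d-separator of $i$ and $j$, then
\[
|\rho(i,j\mid S)|\le\Big(\frac{M}{1-\beta/\theta}\Big)^{2|S|+2}\theta^{\gamma+1}.
\]
\end{lemma}

\begin{proof}
Fix $D$, and let $F(A)$ be the minor of \eqref{cov} with rows $(i,S)$ and columns $(j,S)$. It is a polynomial in the edge coefficients, and $F(A)=\Sigma(i,j\mid S)\det\Sigma_{SS}$. Take any monomial of degree at most $\gamma$, and let $G'$ be the subgraph on $V$ formed by the edges occurring in it. A d-connecting path between $i$ and $j$ in $G'$ would have length at most $\gamma$ and be d-connecting in $G$, so there is none. By (F1), $F$ vanishes identically when the coefficients outside $G'$ are set to zero. Hence the monomial does not occur in $F$.

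It follows that $F(zA)/z^{\gamma+1}$ is a polynomial in the complex variable $z$. On the circle $|z|=1/\theta$, the matrix $(I-zA)^{-1}D(I-zA)^{-T}$ has norm at most $M(1-\beta/\theta)^{-2}$. A minor of order $k$ is bounded by the $k$th power of the norm, so the maximum modulus principle gives, at $z=1$,
\[
|F(A)|\le\theta^{\gamma+1}\{M(1-\beta/\theta)^{-2}\}^{|S|+1}.
\]
Finally, $\det\Sigma_{SS}\ge M^{-|S|}$ and both partial variances are at least $1/M$.
\end{proof}

The remaining step is routine. As in \cite{hd,ss}, we propagate entrywise errors to the partial correlations.

\begin{lemma}\label{lem:conc}
Under Assumptions~\ref{a:faith} and~\ref{a:cov}, there is a constant $K_1=K_1(M,\eta,\tau)$ such that for $0<t<1$, with probability at least $1-2p^2e^{-nt^2/K_1}$,
\[
|\hat\rho(i,j\mid S)-\rho(i,j\mid S)|\le t\quad\text{for all } S \text{ with } |S|\le\eta\text{ and all distinct }i,j\notin S.
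\]
\end{lemma}

\begin{proof}
The symmetric matrices of a given order with eigenvalues in $[1/(2M),2M]$ form a compact convex set, on which partial correlation is a smooth function. For orders up to $\eta+2$ it therefore has a Lipschitz constant $L=L(M,\eta)\ge2M(\eta+2)$ with respect to the largest absolute entry. Suppose that $\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\le t/L$. Then each principal submatrix of $\hat\Sigma$ of order at most $\eta+2$ is within $1/(2M)$ in norm of its population counterpart. It thus lies in the convex set, and the stated inequalities hold.

By \eqref{cov} and $D_{vv}\ge1/M$, each row of $(I-A)^{-1}$ has Euclidean norm at most $M$. So $\|X_v\|_{\psi_2}\le C_0\tau M$ by (F2). Now apply (F3) with $s=t/L$ to each of the $p^2$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Condition on a model satisfying the assumptions. Let $i,j$ be non-adjacent, with local d-separator $S$ of size at most $\eta$. Under Assumption~\ref{a:walk}, Lemma~\ref{lem:walk} gives $|\rho(i,j\mid S)|=O(\theta^\gamma)$ for any fixed $\theta\in(\beta,1)$. Under Assumption~\ref{a:path}, we can choose $S$ with $W_S(i,j)=O(\beta^\gamma)$. Define $\delta>0$ by $5^\delta=\beta^{-1/2}$. Lemma~\ref{lem:path} with $\ell=\lceil\delta\gamma\rceil$ then gives the same bound with $\theta=\max(q^\delta,\beta^{1/2})$. In either case \eqref{gap} implies $|\rho(i,j\mid S)|\le\lambda/4$ once $K$ is large.

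Also $n\lambda^2=\Omega(n^{1-2c})=\Omega(K^{1-2c}\log p)$. So for large $K$, the conclusion of Lemma~\ref{lem:conc} holds for $t=\lambda/4$ with probability at least $1-2/p$. On that event, each non-adjacent pair has $|\hat\rho|\le\lambda/2$ for some tested set, while each adjacent pair has $|\hat\rho|>3\lambda/4$ for every tested set. By \eqref{rule}, the output is the skeleton of $G$.
\end{proof}

\section*{Appendix B. Counterexamples}

These examples justify the remarks in Section~\ref{sec:orig}.

The first two share a construction. Take $\eta=2$, $\gamma=\lceil\log p\rceil$ and standard Gaussian errors, and pad the graph with isolated nodes. Choose generic coefficients in $(0,1/4)$, so that a partial correlation vanishes only under d-separation \cite{sgs,std}. (Fixing the error variances is harmless, as the variables can be rescaled.) No node will have more than three parents or three children, so Assumptions~\ref{a:cov} and~\ref{a:walk} hold with $M=16$ and $\beta=3/4$.

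Each graph below has a non-adjacent pair $i,j$ with $\mu=\min_{|S|\le2}|\rho(i,j\mid S)|>0$. Join two of the isolated nodes by an edge with correlation $\mu/5$. Let $\lambda$ be half the smallest nonzero absolute partial correlation, and take $n\ge\lambda^{-1/c}+(\log p)^{2/(1-2c)}$. Then both parts of path faithfulness hold. By Lemma~\ref{lem:conc} with $t=\lambda\le\mu/10$, with probability tending to one every threshold either keeps the pair $i,j$ or deletes the added edge.

\paragraph{Example 1 (condition \eqref{gap} cannot be omitted).}
Join $i$ to $j$ by three internally disjoint directed paths of length $\gamma+1$. No two nodes block all three, but the empty set is a $\gamma$-local d-separator. An interior node not adjacent to $j$ is d-separated from $j$ by its child together with $i$. Any other non-adjacent pair in this component is d-separated by the parent of its later node. Thus Assumptions~\ref{a:faith}--\ref{a:walk} all hold, and rPC-full is inconsistent.

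\paragraph{Example 2 (undirected separation does not suffice).}
Take $i\to s\to j$, and two more nodes $u,u'$, each a parent of both $s$ and $j$. In the skeleton, every non-adjacent pair is separated by $\{s\}$ or $\{s,j\}$. However, a set that d-separates $i$ and $j$ must contain $s$, and then also $u$ and $u'$. Here $\lambda$ does not depend on $p$, so \eqref{gap} holds for large $p$, yet rPC-full is inconsistent.

\paragraph{Example 3 (the rate $O(\beta^\gamma)$ fails under Assumption~\ref{a:walk}).}
Let $N=\lceil2\gamma\beta^{-\gamma}\rceil$. The nodes are $i$, $j$ and grid nodes $(x,t,k)$ with $1\le x\le\gamma$, $1\le t\le N$ and $k\in\{1,2\}$, so $\gamma$ is of order $\log p$. In terms of coordinate vectors, put $e^\pm_{x,t}=(e_{x,t,1}\pm e_{x,t,2})/\sqrt2$, read as zero outside the grid. Define $P$ by
\[
Pe^\pm_{x,t}=e^\pm_{x\pm1,t+1},\qquad Pe_i=N^{-1/2}\sum_te^+_{1,t},\qquad Pe_j=N^{-1/2}\sum_te^-_{\gamma,t},
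\]
and let $A=\beta P^T$. The nonzero images above are orthonormal, so $\|A\|=\beta$. The graph is acyclic, because $i$ and $j$ have no children and grid edges decrease $t$. Let the error variance be $3$ at grid nodes with $k=1$, and $1$ elsewhere. Then Assumption~\ref{a:cov} holds.

Every path from $i$ to $j$ is longer than $\gamma$. Two non-adjacent grid nodes are d-separated by the parents of the later one. A grid node is d-separated from a non-adjacent $i$ or $j$ by its parents, its children in the grid, and their other parents. These sets have bounded size, so Assumption~\ref{a:sep} holds.

Since $\langle e^+_{x,t},De^-_{x,t}\rangle=1$,
\[
\Sigma_{ij}=\sum_{a,b\ge0}\beta^{a+b}\langle P^ae_i,DP^be_j\rangle
=\beta^{\gamma+1}\sum_{a=1}^{\gamma}\frac{N+1-\max(a,\gamma+1-a)}{N}\ge\frac{\gamma\beta^{\gamma+1}}2 .
\]
The grid entries of $(I-\beta P)^{-1}e_i$ and $(I-\beta P)^{-1}e_j$ are at most $N^{-1/2}$ in absolute value. For a grid node $v$, the vector $(I-\beta P)^{-1}e_v$ is supported on the grid and has $\ell_1$ norm at most $2/(1-\beta)$. Hence $\Sigma_{iv}$ and $\Sigma_{jv}$ are $O(N^{-1/2})$, and conditioning on at most $\eta$ nodes changes $\Sigma_{ij}$ by $O(1/N)$. Therefore $\min_{|S|\le\eta}|\rho(i,j\mid S)|=\Omega(\gamma\beta^\gamma)$ as $\gamma\to\infty$.

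\end{document}
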